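\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\RRR}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\be}{\mathbf e}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Div}{div}

\title{A Square-Root-Logarithm Law for the Output Variance of\\
Long Cycles of Birth--Death Queues at an Inflection Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the output of a closed cycle of $d$ identical exponential stations whose service rate is a nondecreasing function of the queue length, of at most polynomial growth. For $d=2$ the model is a finite birth--death process, and the asymptotic index of dispersion of the output is known explicitly. We let $d\to\infty$ with $\rho d+O(\sqrt d)$ customers, where $\rho$ is a density at which the throughput curve has zero second derivative. If the third derivative is nonzero, we prove that the index is of exact order $\sqrt{\log d}/d$. This is the finite-ring form of a logarithmic correction predicted in the early 1990s. The upper bound holds with an explicit constant, and the constant in the lower bound approaches it as the routing becomes symmetric. If the third derivative also vanishes, the index is of order $1/d$.
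\end{abstract}

\section{Introduction}

The output of a queue can be less variable than the streams that drive it. A well-known instance is the BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs). In an M/M/1/K queue at load one, the long-run ratio of variance to mean of the departures tends to $2/3$ as $K\to\infty$ \cite{NW}; a many-server version is in \cite{DLN}. Daley, Nazarathy and Wang \cite{DNW} found an explicit formula for this ratio that covers every thinned count in every finite birth--death process. Such a process is a closed cycle of two stations with state-dependent rates. It is natural to ask how far the variance is reduced in a long cycle of such stations, and how the answer depends on the rates.

Let $J$ customers circulate among $d$ stations on a ring. A station holding $k$ customers completes services at rate $\mu(k)$. A served customer joins the next station with probability $p\in(\frac12,1]$, and the previous one otherwise. The usual cyclic queue is the case $p=1$. Let $N(0,t]$ be the net number of customers who pass from station $d$ to station $1$ by time $t$. We study
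\begin{equation}\label{eq:D}
 \RRR:=\lim_{t\to\infty}\frac{\var N(0,t]}{\E N(0,t]}.
\end{equation}
This quantity matters in closed production lines, for which approximations were developed in \cite{DH}. The network is also a zero-range process on a ring.

The behaviour of $\RRR$ for large $d$ is expected to depend on the throughput $z(\rho)$ of a long cycle, viewed as a function of the number $\rho$ of customers per station. Where $z''(\rho)\ne0$, Kardar--Parisi--Zhang scaling predicts the order $d^{-1/2}$, and exact solutions confirm this for special rates \cite{DEM,TP}. Related bounds on the infinite line, for a class of concave rates, are in \cite{BKS}. This paper concerns the densities where $z''(\rho)=0$, so that the leading term of that prediction vanishes. Such a density exists already for a single server that more than doubles its speed whenever someone is waiting (Example~\ref{ex:1}).

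At an inflection point the cubic term of $z$ takes over, and it is marginal. Renormalization arguments predict a diffusivity growing like $(\log t)^{1/2}$ on the infinite line \cite{DS,PBMH}. On the ring this corresponds to $\RRR\asymp\sqrt{\log d}/d$. The closest rigorous result we know is due to Quastel and Valk\'o \cite{QV}. For lattice gases with Bernoulli stationary laws, they place the diffusivity at an inflection point between $\log\log t$ and $\log t$, in the sense of Laplace transforms. We are not aware of a proof of the exponent $1/2$ at an inflection point for any particle system.

Theorem~\ref{thm:main} proves $\RRR\asymp\sqrt{\log d}/d$, with no loss of iterated logarithms, for all nondecreasing rates of at most polynomial growth and all densities with $z''=0\ne z'''$. The upper bound has the constant that the renormalization argument suggests. We do not prove that this constant is attained for fixed $p$, only that it is attained in the limit $p\downarrow\frac12$. We also do not treat the time-dependent problem on the infinite line.

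The proof constructs an approximate solution of the Poisson equation of the network, one spatial scale at a time. The idea of a scale-by-scale proxy for a corrector comes from work on Brownian motion in a critical Gaussian drift \cite{CMOW}; see also \cite{ABK}. Other marginal laws have been obtained by resolvent methods, for example in \cite{Yau,CHT}. Our decomposition of the service rate is a version of the multiscale Boltzmann--Gibbs principle of \cite{GJ}. Two devices make the construction possible for general rates. The first is to cut a hole in the support of each scale, so that well separated scales become exactly independent. The second is a monotonicity in $p$, which reduces the problem to nearly symmetric routing.

Section~\ref{sec:main} states the theorem, Section~\ref{sec:proof} proves it, and Section~\ref{sec:ex} gives examples.

\section{Setup and Main Result}\label{sec:main}

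Throughout we assume that
\begin{equation}\label{eq:rates}
 0=\mu(0)<\mu(1)\le\mu(2)\le\cdots,\qquad \mu(k)\le Ck^C\quad\text{for some }C.
\end{equation}
For $0<z<\sup_k\mu(k)$ consider the law
\[
 P_z(k)\propto \frac{z^k}{\mu(1)\cdots\mu(k)},\qquad k=0,1,\ldots
\]
It is log-concave, with exponentially decaying tails. The stationary law $\pi_J$ of the queue lengths is that of $d$ independent $P_z$ variables conditioned to have sum $J$, whatever the value of $z$ \cite{GN}.

For each $\rho>0$ there is a unique $z=z(\rho)$ for which $P_z$ has mean $\rho$. Since $\sum_k\mu(k)P_z(k)=z$, this is the throughput curve. Let $\kappa_i$ be the $i$th cumulant of $P_{z(\rho)}$. Differentiation gives $z'=z/\kappa_2$ and $z''=z(\kappa_2-\kappa_3)/\kappa_2^3$. Where $z''=0$ it also gives $z'''=z(\kappa_2-\kappa_4)/\kappa_2^4$. Set
\begin{equation}\label{eq:B}
 \cB:=\Big(\frac{2}{3\sqrt3\,\pi}\Big)^{1/2}\,\frac{|\kappa_4-\kappa_2|}{\kappa_2^2}.
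\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:rates}. Fix $p\in(\frac12,1]$ and a density $\rho>0$ at which $\kappa_3=\kappa_2$. Let $d\to\infty$ with $J=\rho d+O(\sqrt d)$.
\begin{enumerate}
\item[(a)] If $\kappa_4\ne\kappa_2$, then
\[
 c(p)\,\cB\ \le\ \liminf_{d\to\infty}\frac{d\,\RRR}{\sqrt{\log d}}\ \le\ \limsup_{d\to\infty}\frac{d\,\RRR}{\sqrt{\log d}}\ \le\ \cB .
\]
Here $c(p)>0$, and $c(p)\ge1-C\sqrt{2p-1}$ with $C$ independent of $p$.
\item[(b)] If $\kappa_4=\kappa_2$, then $d\,\RRR$ stays bounded away from $0$ and $\infty$.
\end{enumerate}
\end{theorem}

\subsection*{Where the Constant Comes From}

The following heuristic is only a guide to the proof. Suppose that the fluctuations on scales up to $r$ contribute $\nu$ to $d\,\RRR$. They act as an extra viscosity on larger scales, so the next doubling of $r$ contributes $4\sigma^2/\nu$, with $\sigma^2$ as in \eqref{eq:sigma}. Summing over scales gives $\nu^2\approx8\sigma^2\log_2d=\cB^2\log d$.

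\section{Proof of the Main Result}\label{sec:proof}

Multiplying $\mu$ by a constant changes neither $\RRR$ nor the $\kappa_i$, so we take $z(\rho)=1$. For a configuration $n=(n_x)$ put
\[
 \chi=\kappa_2,\qquad v=1/\chi,\qquad b=z'''(\rho)/6,\qquad \bar n_x=n_x-\rho,\qquad \phi_x=\mu(n_x)-1-v\bar n_x ,
\]
and let
\begin{equation}\label{eq:sigma}
 \sigma^2:=\frac{\sqrt3\,\log2}{\pi}\,b^2\chi^4,\qquad\text{so that}\qquad \cB^2=\frac{8\sigma^2}{\log 2}.
\end{equation}
Write $\be_x$ for a unit vector and $\tau_xU(n)=U(n_{x+\cdot})$ for translation. Both on the ring and on $\mathbb Z$ define
\begin{align*}
 \nabla_xU(n)&=U(n+\be_{x+1})-U(n+\be_x),\\
 \nabla_x^*U(n)&=\mu(n_{x+1})U(n-\be_{x+1})-\mu(n_x)U(n-\be_x),\\
 LU(n)&=\textstyle\sum_x\mu(n_x)\,(\nabla_xU)(n-\be_x).
\end{align*}
Let $s=1/(2p-1)\ge1$. After a change of time unit, customers move forward at rate $\frac{s+1}2\mu$ and backward at rate $\frac{s-1}2\mu$. The generator is then
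\begin{equation}\label{eq:Ls}
 L_s=L-\tfrac{s-1}2\textstyle\sum_x\nabla_x^*\nabla_x .
\end{equation}

We first express $\RRR$ through a Poisson equation. We then develop tools for local functions on $\mathbb Z$ and use them to analyse a single scale. After that we link the scales together, and finally we return to the ring.

\subsection*{A Poisson Equation and Two Comparisons}

Let $\E_J$ denote expectation under $\pi_J$, and let $\theta=\E_J\mu(n_0)$. Then $\E_J[\mu(n_x)U(n)]=\theta\,\E_{J-1}U(n+\be_x)$. Hence, for rotation invariant $U$ and any $R$, we have $\E_{J-1}\nabla_0U=0$ and
\begin{equation}\label{eq:dirichlet}
 \E_J\Big[U\sum_x\nabla_x^*\tau_xR\Big]=d\theta\,\E_{J-1}[R\,\nabla_0U],\qquad
 -\E_J[U L_sU]=\frac s2\,d\theta\,\E_{J-1}(\nabla_0U)^2 .
\end{equation}
Let $F_s$ be the mean zero solution of $-L_sF_s=\Sigma:=\sum_x(\mu(n_x)-\theta)$. It is rotation invariant. Write $\nu_s=d\,\RRR$.

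\begin{lemma}\label{lem:ring}
We have $\nu_s=s\,\E_{J-1}(1+\nabla_0F_s)^2$. As $s$ increases, $\nu_s$ is nondecreasing and $\nu_s/s$ is nonincreasing. Moreover,
\begin{equation}\label{eq:lip}
 |F_s(n)-F_s(n')|\le 2d\max_{x\le d}\Big|\sum_{y=1}^x(n_y-n_y')\Big| .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y(t)$ be the total net displacement of all customers. It differs from $dN(0,t]$ by a bounded amount. Adding $F_s$ of the current state to $Y(t)-d\theta t$ gives a martingale with jumps $\pm(1+\nabla_xF_s)$. Its stationary variance rate is $sd\theta\,\E_{J-1}(1+\nabla_0F_s)^2$, and this gives the formula.

Describe the state by integer heights, with $n_x=\xi_{x-1}-\xi_x$ and $\xi_{x+d}=\xi_x-J$. The height $\xi_x$ rises at rate $\frac{s+1}2\mu(\xi_{x-1}-\xi_x)$ and falls at rate $\frac{s-1}2\mu(\xi_x-\xi_{x+1})$. As $\mu$ is nondecreasing, the basic coupling preserves the order of heights. Since $F_s(n)=\lim_t(\E[Y(t)\mid n]-d\theta t)$, the function $F_s(n)+\sum_{x=1}^d\xi_x$ is nondecreasing in $\xi$. This proves \eqref{eq:lip}, and also $1+\nabla_0F_s\ge0$.

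The adjoint $L_s^*$ is the mirror image of $L_s$. So the solution of $-L_s^*F_s^*=\Sigma$ satisfies $1-\nabla_0F_s^*\ge0$. By \eqref{eq:dirichlet},
\[
 \nu_s=s+\frac2{d\theta}\E_J[F_s\Sigma]=s+\frac2{d\theta}\E_J[F_s^*\Sigma].
\]
Let $s'>s$. Substituting $\Sigma=-L_{s'}F_{s'}$ in the last expression and using \eqref{eq:Ls} gives
\[
 \nu_{s'}-\nu_s=(s'-s)\,\E_{J-1}\big[(1-\nabla_0F_s^*)(1+\nabla_0F_{s'})\big]\ge0 .
\]
Finally, $-L_s(F_s-F_{s'})=\frac{s'-s}2\sum_x\nabla^*_x\nabla_xF_{s'}$. Pairing this with $F_s-F_{s'}$ shows that $\E_{J-1}[\nabla_0F_{s'}\,\nabla_0(F_s-F_{s'})]\ge0$. Hence $\E_{J-1}(\nabla_0F_{s'})^2\le\E_{J-1}(\nabla_0F_s)^2$, which says that $\nu_{s'}/s'\le\nu_s/s$.
\end{proof}

\subsection*{Local Functions and Flows}

Until the last subsection we work on $\mathbb Z$, and $\E$ refers to independent $n_x$ with law $P=P_1$. A function is \emph{local} if it depends on finitely many sites. For random $U$ we write $U=O(\epsilon)$ if $\|U\|_q\le C_q\epsilon$ for every $q<\infty$, and $U=O_2(\epsilon)$ if this holds for $q=2$. We have
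\begin{equation}\label{eq:ibp}
 \E[\mu(n_x)U(n)]=\E\,U(n+\be_x).
\end{equation}
Thus $\nabla_x^*$ is the adjoint of $\nabla_x$. By H\"older's inequality, if $U=O(\epsilon)$ then $U(n+\be_x)$ and $\mu(n_x)U(n-\be_x)$ are also $O(\epsilon)$.

For an interval $B$ let $S_B=\sum_{x\in B}n_x$. Let $E_B$ denote conditional expectation given $S_B$ and all sites outside $B$. Let $\overline U(\delta)$ be the mean of $U$ under the product law of density $\rho+\delta$. Comparing power series in $z$ shows that two functions of the sites in $B$ have the same image under $E_B$ if and only if their means $\overline U$ agree near $\delta=0$. We call $U$ \emph{null} if $\overline U\equiv0$. Note that $\overline{\phi_0}(\delta)=b\delta^3+O(\delta^4)$.

\begin{lemma}\label{lem:ens}
Let $V$ be a fixed local function that is bounded by a polynomial, with $\overline V(\delta)=O(|\delta|^i)$. Then $E_BV=O(|B|^{-i/2})$ for intervals $B$ containing the support of $V$.
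\end{lemma}

\begin{proof}
Suppose that $U$ has mean zero in the variable $n_x$. Suppressing the other variables, set $u(k)=P(k)^{-1}\sum_{j>k}P(j)U(j)$. Then $U=\mu(n_x)u(n-\be_x)-u$, so $\overline U=(z(\rho+\delta)-1)\overline u$. If $U$ is polynomially bounded then so is $u$, because $P(k+1)/P(k)$ decreases to a limit below one. Every mean zero local function is a sum of such $U$, by martingale differences. Iterating gives $\overline V=(z(\rho+\delta)-1)^i\,\overline u$ for some polynomially bounded local $u$.

Multiply $u$ by the averages of $\mu(n_x)-1$ over $i$ disjoint subsets of $B$, each of size of order $|B|$ and avoiding the support of $u$. The product is $O(|B|^{-i/2})$ and has the same image under $E_B$ as $V$.
\end{proof}

A \emph{flow on a set} $B$ is a family $f=(f_y)$ of functions of the sites in $B$, with $f_y=0$ unless $y,y+1\in B$. Define
\[
 \Div f=\sum_y\nabla_y^*f_y,\qquad [f]=\sum_y\tau_{-y}f_y .
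\]
The functions $\Div f$, $LU$ and $\tau_1U-U$ are null. If $H$ does not depend on the sites in $B$, then $H\Div f=\Div(Hf)$. Also, with $x$ running over any interval containing $B$,
\begin{equation}\label{eq:meanflow}
 \E[f]=\E\Big[\Div f\,\sum\nolimits_x x\,n_x\Big].
\end{equation}
We call $Z$ \emph{regular at scale $r$} if $Z=O(1)$, if $Z$ depends only on the sites in $[-Cr,Cr]$, and if $Z-E_WZ=O_2((|W|/r)^{1/8})$ for all intervals $W$ centred at $0$.

\begin{lemma}\label{lem:flow}
Let $V=O(\epsilon)$ be a null function of the sites in an interval $B\ni0$ of length $r$. Then $V=\Div f$ for a flow on $B$ such that $f_y=O(\epsilon\sqrt r)$ and $[f]/(\epsilon r^{3/2})$ is regular at scale $r$.
\end{lemma}

\begin{proof}
Halve $B$ repeatedly, as evenly as possible, to get a binary tree of intervals. For a node $A$ with left and right children $A_1,A_2$, let $Q_1,Q_2$ be the laws of $S_{A_1},S_{A_2}$. They are log-concave. Given $S_A=\ell$, the law of $S_{A_1}$ is $\omega_\ell(k)\propto Q_1(k)Q_2(\ell-k)$.

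By likelihood ratio comparison, $\omega_{\ell+1}$ lies stochastically between $\omega_\ell$ and its shift by one. So we can pass from $\omega_\ell$ to $\omega_{\ell+1}$ by adding a customer to a random child, chosen with probabilities that depend only on $(S_{A_1},S_{A_2})$. Continuing down the tree selects a site $I_A\in A$. Adding a customer at $I_A$ turns the conditional law given $S_A=\ell$ into the conditional law given $S_A=\ell+1$. Comparing means shows that $I_A$ is, unconditionally, uniform on $A$.

Reveal the sums $S_{A_1}$ one at a time, in order of depth. This writes $V=\sum_AV_A$ with martingale differences $V_A=O(\epsilon)$. Each $V_A$ depends on $(S_{A_1},S_{A_2})$ and on sums outside $A$, which we suppress. With $\ell=k+k'+1$ define
\[
 M_A(k,k')=\sum_{i\le k}\frac{Q_1(i)Q_2(\ell-i)}{Q_1(k)Q_2(k')}\,V_A(i,\ell-i),\qquad
 f^A_y=M_A(S_{A_1},S_{A_2})\Pr(I_{A_1}\le y<I_{A_2}\mid n).
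\]
For any bounded $U$, summation by parts in $k$ gives
\[
 \sum_y\E[f_y^A\nabla_yU]=\E\big[M_A\,\big(U(n+\be_{I_{A_2}})-U(n+\be_{I_{A_1}})\big)\big]=\E[V_AU].
\]
Hence $f=\sum_Af^A$ has divergence $V$.

We claim that $M_A=O(\epsilon\sqrt{|A|})$. Let $k^*$ be a mode of $\omega_\ell$ and $w=1/\omega_\ell(k^*)$. At $\ell=S_A$, Markov's inequality gives $w=O(\sqrt{|A|})$. A log-concave law has exponential tails on the scale $w$, so $S_{A_1}-k^*=O(\sqrt{|A|})$ too. For $k<k^*$ write
\[
 M_A(k,k')=\frac{Q_2(k'+1)}{Q_2(k')}\,M'(k),\qquad M'(k)=\sum_{i\le k}\frac{\omega_\ell(i)}{\omega_\ell(k)}V_A(i,\ell-i).
\]
By log-concavity the weights in $M'$ have sum at most $w$. Jensen's inequality then gives
\[
 \sum_{k<k^*}\omega_\ell(k)|M'(k)|^q\le w^{q-1}\sum_i\omega_\ell(i)\,|i-k^*|\,|V_A(i,\ell-i)|^q .
\]
Also, \eqref{eq:ibp} gives $(k'+1)Q_2(k'+1)\le(k'+|A_2|)Q_2(k')/\mu(1)$, so the ratio in front of $M'$ is $O(1)$. For $k\ge k^*$ argue in the same way with the complementary sum over $i>k$. The claim follows by H\"older's inequality. Each $y$ lies in one node of each depth, so $f_y=O(\epsilon\sqrt r)$.

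For regularity we may assume $|W|\le r$. Consider the depth at which the nodes have length of order $\sqrt{r|W|}$. For all but a fraction $O(\sqrt{|W|/r})$ of the $y$, the set $(y+W)\cup\{y+1\}$ lies in a single node $A'$ of this depth. For such $y$, the nodes $A\subseteq A'$ contribute $O(\epsilon\sqrt{|A'|})$ to $f_y$. For a strict ancestor $A$ of $A'$, the factor $M_A$ is a function of the sums at this depth, and $E_{y+W}$ fixes all such functions. The probability in $f_y^A$ differs from such a function by at most $\Pr(I_{A_i}\in A'\mid n)$, where $A_i$ is the child containing $A'$. This has $L^4$ norm at most $(|A'|/|A_i|)^{1/4}$. Summing over $A$ gives $f_y-E_{y+W}f_y=O_2(\epsilon\sqrt r\,(|W|/r)^{1/8})$. Now sum over $y$.
\end{proof}

\subsection*{Smooth Polynomials}

Write $U\in\cS(r,\epsilon)$ if $U$ is a sum of boundedly many terms
\[
 \epsilon\,r^{-i/2}\sum_{y\in\mathbb Z^i}K(y/r)\,\bar n_{y_1}\cdots\bar n_{y_i},\qquad 0\le i\le3,
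\]
where the kernels $K$ are smooth, with uniformly bounded supports and derivatives. Let $\partial_x=\partial/\partial n_x$ and $D_x=\partial_{x+1}-\partial_x$. Expanding moments shows that $U=O(\epsilon)$, and that deleting the variables in $W$ changes $U$ by $O(\epsilon\sqrt{|W|/r})$. Also $\partial_xU\in\cS(r,\epsilon r^{-1/2})$, and each difference in $x$ gains a factor $1/r$. In particular $D_xU\in\cS(r,\epsilon r^{-3/2})$ and $\tau_yU-U=O(\epsilon|y|/r)$.

We need two more facts. The first is
\begin{equation}\label{eq:transport}
 \dot U:=LU-v(\tau_{-1}U-U)=\sum_x\phi_xD_xU+O(\epsilon r^{-2}).
\end{equation}
Indeed, Taylor's formula gives $LU=\sum_x(1+v\bar n_x+\phi_x)D_xU+O(\epsilon r^{-2})$. Here $\sum_xD_xU=0$. The kernels of $\sum_x\bar n_xD_xU$ and of $\tau_{-1}U-U$ agree up to second differences, which proves \eqref{eq:transport}. For the same reason, \eqref{eq:transport} holds with $U-\tau_1U$ in place of $\tau_{-1}U-U$. We use the notation $\dot U$ for all local functions.

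The second fact is a summation by parts. Let $U_x=O(\epsilon)$ vanish for $|x|>Cr$ and satisfy $U_{x+1}-U_x=O(\epsilon/r)$. Let $Y=O(1)$ have mean zero and depend on an interval of length $\ell\le Cr$. The partial sums of $\tau_xY$ are $O(\sqrt{r\ell})$, so
\begin{equation}\label{eq:abel}
 \sum_xU_x\,\tau_xY=O(\epsilon\sqrt{r\ell}).
\end{equation}

\subsection*{The Service Rate, One Scale at a Time}

Choose a smooth $\vartheta$ on $[0,\infty)$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $\int\vartheta(t)\,dt=\int t\vartheta(t)\,dt=0$. On $\mathbb R^3$ put
\[
 \Theta=-\Delta\,\frac{1-\vartheta(|y|)}{4\pi|y|},\qquad K(y)=\frac{\vartheta(|y|/2)-\vartheta(|y|)}{4\pi|y|}.
\]
Both functions are smooth, radial and compactly supported. We have $\int\Theta=1$ and $-\Delta K=\Theta-\frac18\Theta(\cdot/2)$. The integral of $K$ over $\mathbb R^3$ is zero, and so is its integral over any plane through the origin. Frullani's integral gives
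\begin{equation}\label{eq:diag}
 6b^2\chi^4\int_{\mathbb R}K(x,x,x)\,dx=6b^2\chi^4\,\frac{\log2}{2\sqrt3\,\pi}=\sigma^2 .
\end{equation}
Define $\wick{\bar n_y\bar n_{y'}}=\bar n_y\bar n_{y'}-\chi1_{y=y'}$ and $\wick{\bar n_x\bar n_y\bar n_{y'}}=(\bar n_x-\chi\partial_x)\wick{\bar n_y\bar n_{y'}}$. Both are symmetric in their indices. For a kernel $K'$ let
\[
 \cU_r[K']=r^{-3}\sum_{y\in\mathbb Z^3}K'(y/r)\,\wick{\bar n_{y_1}\bar n_{y_2}\bar n_{y_3}}\in\cS(r,r^{-3/2}).
\]
If $K'$ is symmetric, then
\begin{equation}\label{eq:Umean}
 \overline{\cU_r[K']}(\delta)=\iota_3\,\delta^3+3\iota_2\,r^{-1}\delta\,\big(\kappa_2(\rho+\delta)-\chi\big)+\iota_1\,r^{-2}\kappa_3(\rho+\delta),
\end{equation}
where $\iota_3,\iota_2,\iota_1$ are the Riemann sums of $K'(x,y,y')$, $K'(x,x,y)$ and $K'(x,x,x)$. They differ from the integrals by $O(r^{-10})$. Each of the three functions of $\delta$ in \eqref{eq:Umean} is the mean of a fixed local polynomial, so Lemma~\ref{lem:ens} applies to it.

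In this subsection $r=2^k$ and $B_k=[-2r,2r]$. Let $\phi^{(0)}=\phi_0$, and for $k\ge1$ let
\[
 \phi^{(k)}=b\,\cU_r[\Theta]+E_{B_k}\big(\phi_0-b\,\cU_r[\Theta]\big).
\]
By \eqref{eq:Umean} and Lemma~\ref{lem:ens}, the second term is $O(r^{-2})$. Thus $\phi^{(k)}=O(r^{-3/2})$, and $\phi^{(k)}-\phi^{(k+1)}$ is null. Next put $\alpha(y,y')=\int(\partial_1K)(x,x+y,x+y')\,dx$ and
\[
 c_k^0=b\chi r^2\,\cU_r[K]\in\cS(r,\sqrt r),\qquad
 a_k=\frac{3b\chi}r\sum_{y,y'}\alpha(y/r,y'/r)\,\wick{\bar n_y\bar n_{y'}}\in\cS(r,1).
\]
The flow $Dc^0_k=(D_yc_k^0)_y$ satisfies $[Dc_k^0]=a_k+O(1/r)$. For $j\ge0$ we claim that
\begin{equation}\label{eq:cov}
 \E[a_ka_{k+j}]=O(2^{-j}),\qquad \E[a_ka_{k+j}]=\Gamma_j+O(2^{-k}),\qquad \Gamma_0+2\sum_{j\ge1}\Gamma_j=\sigma^2,
\end{equation}
where $\Gamma_j=\Gamma_{-j}=18b^2\chi^4\,2^{-j}\int_{\mathbb R^2}\alpha\,\alpha(\cdot/2^j)$. The first two statements follow from the covariance formula for quadratic forms. For the third, let $\widetilde K(y)=\int K(y+(x,x,x))\,dx$, $K_j=2^{-j}K(\cdot/2^j)$ and $\Theta_j=8^{-j}\Theta(\cdot/2^j)$. By symmetry in the three coordinates,
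\[
 \Gamma_j=6b^2\chi^4\int_{\mathbb R^3}\nabla\widetilde K\cdot\nabla K_j=6b^2\chi^4\int_{\mathbb R^3}\widetilde K\,(\Theta_j-\Theta_{j+1}).
\]
The sum over $j\in\mathbb Z$ telescopes to $6b^2\chi^4\widetilde K(0)$, which is $\sigma^2$ by \eqref{eq:diag}.

By Lemma~\ref{lem:flow} there are flows $\psi^{(j)}$ on $[-C2^j,C2^j]$ with
\begin{equation}\label{eq:psi}
 \phi^{(j)}-\phi^{(j+1)}=\Div\psi^{(j)},\qquad \psi^{(j)}_y=O(2^{-j}).
\end{equation}
We combine any such flows with the product rule
\[
 U\,\nabla_y^*\psi=\nabla_y^*\big(\psi\,U(\cdot+\be_y)\big)+\mu(n_{y+1})\,(\psi\,\nabla_yU)(n-\be_{y+1}).
\]
Let $U_x\in\cS(r,\epsilon)$ for $|x|\le Cr$, and let $1\le i\le k$. Then $\sum_x\phi_xU_x=\Div f+V$, where
\begin{align}
 f_y&=\sum_{j<i}\sum_xU_x(\cdot+\be_y)\,\tau_x\psi^{(j)}_{y-x}=O(i\epsilon),\label{eq:BGf}\\
 V&=\sum_xU_x\,\tau_x\phi^{(i)}+\sum_{j<i}\sum_{x,y}\mu(n_{y+1})\big(\tau_x\psi^{(j)}_{y-x}\,\nabla_yU_x\big)(n-\be_{y+1})=O(i\epsilon r2^{-3i/2}).\label{eq:BGV}
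\end{align}

\begin{lemma}\label{lem:psi}
The flows in \eqref{eq:psi} can be chosen so that $\psi_y^{(k)}=D_yc_k^0+O(r^{-3/2})$. In particular,
\begin{equation}\label{eq:Psi}
 \Psi_k:=[\psi^{(k)}]=a_k+O(2^{-k/2}).
\end{equation}
\end{lemma}

\begin{proof}
Let $G_y=D_{y-1}c_k^0-D_yc_k^0\in\cS(r,r^{-2})$. Then $\Div Dc_k^0=\sum_y\mu(n_y)G_y(n-\be_y)$. We have $G_y(n-\be_y)=G_y-\partial_yG_y+O(r^{-3})$ and $\sum_yG_y=0$. By \eqref{eq:abel}, $\sum_y(\mu(n_y)-1)\partial_yG_y=O(r^{-2})$. Therefore
\[
 \Div Dc_k^0=v\sum_y(\bar n_y-\chi\partial_y)G_y+\sum_y\phi_yG_y+O(r^{-2}).
\]
Up to $O(r^{-2})$, the first term on the right equals $-b\,\cU_r[\Delta K]$, and hence $\phi^{(k)}-\phi^{(k+1)}$. Apply \eqref{eq:BGf} and \eqref{eq:BGV} to the second term, with $i=k$ and the original flows. It becomes $\Div f+O(r^{-2})$ with $f_y=O(kr^{-2})$. So $\phi^{(k)}-\phi^{(k+1)}-\Div(Dc_k^0-f)$ is null and $O(r^{-2})$. Apply Lemma~\ref{lem:flow} to it.
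\end{proof}

We use these improved flows from now on. The next lemma describes how one scale interacts with the finer ones.

\begin{lemma}\label{lem:c}
For large $k$ there is a null function $c_k=O(\sqrt r)$ of the sites in $B_k$, with $[\nabla c_k]=a_k+O(r^{-1/2})$, such that $\dot c_k=\Div f^{(k)}$ for a flow on $[-Cr,Cr]$. This flow satisfies $f_y^{(k)}=O(k/r)$ and
\[
 [f^{(k)}]=a_k\sum_{j<k}\Psi_j+\zeta_k,\qquad \E[f^{(k)}]=-\sigma^2+O(1/r),
\]
where $\zeta_k$ is regular at scale $r$.
\end{lemma}

\begin{proof}
Let $X\in\cS(r,r^{-1/2})$ be a smoothly weighted average of the $\bar n_y$ in $B_k$. Then $\overline X=\delta$ and $\overline{X^2}=\delta^2+O(1/r)\,\kappa_2(\rho+\delta)$. For the kernel $K$, both $\iota_3$ and $\iota_2$ in \eqref{eq:Umean} are $O(r^{-10})$. So there is a quadratic polynomial $\Pi$ with bounded coefficients for which $U=c_k^0-\Pi(X)$ has $\overline U=O(|\delta|^3)$. The functions $\overline U$ are bounded in a fixed finite-dimensional space of means of local polynomials, so Lemma~\ref{lem:ens} gives $E_{B_k}U=O(r^{-3/2})$.

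Define $c_k=U-E_{B_k}U$. Only jumps across the two ends of $B_k$ change $E_{B_k}U$. The statement about $[\nabla c_k]$ follows, since $\nabla_xU=D_xc_k^0+O(r^{-3/2})$. By \eqref{eq:transport},
\[
 \dot c_k=\sum_x\phi_xU_x+O(r^{-3/2}),\qquad U_x:=D_xU\in\cS(r,1/r).
\]

Apply \eqref{eq:BGf} and \eqref{eq:BGV} with $i=k$. We improve the bound on $V$ to $O(r^{-3/2})$. The first sum in \eqref{eq:BGV} already has this size. In the $j$th term of the second sum, replace $(\nabla_yU_x)(n-\be_{y+1})$ by $D_x^2U(n)$. The total error is $O(r^{-3/2}2^j/r)$, and the term becomes $\sum_xD_x^2U\,\tau_xY_j$, where
\[
 Y_j=\sum_y\mu(n_{y+1})\,\psi_y^{(j)}(n-\be_{y+1})=O(1).
\]
We have $\E Y_j=\E[\psi^{(j)}]=0$ by \eqref{eq:meanflow}, because $\phi^{(j)}-\phi^{(j+1)}$ is invariant under reflection. So \eqref{eq:abel} bounds the term by $O(r^{-3/2}\sqrt{2^j/r})$. Summing over $j<k$ gives $V=O(r^{-3/2})$.

Thus $\dot c_k-\Div f$ is null and $O(r^{-3/2})$. By Lemma~\ref{lem:flow} it equals $\Div f'$, with $[f']$ regular at scale $r$. Put $f^{(k)}=f+f'$. From \eqref{eq:BGf},
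\[
 [f]=a_k\sum_{j<k}\Psi_j+\sum_{j<k}\sum_y(\tau_{-y}a_k-a_k)\,\tau_{-y}\psi_y^{(j)}+O(kr^{-1/2}).
\]
The $j$th term of the double sum is $O(2^j/r)$. By Lemma~\ref{lem:psi}, it is within $O\big((2^j/r)\sqrt{|W|/2^j}\big)$ of a function that does not involve the sites in $W$. Hence the double sum is regular at scale $r$. So is the last error term, by its size alone.

It remains to find the mean. We use \eqref{eq:meanflow}. The adjoint of $L$ moves customers to the left, and a null function is uncorrelated with $\sum_xn_x$. Therefore
\[
 \E[f^{(k)}]=-\sum_x\E[c_k\,\mu(n_x)]=-\sum_x\E[c_k\phi_x].
\]
The expansion of $\overline{\phi_0}$ gives $\E[\phi_0\bar n_0^i]=0$ for $i\le2$, and $\E[\phi_0\bar n_0^3]=6b\chi^3$. So in the last sum $\Pi(X)$ contributes nothing, and $c_k^0$ contributes a Riemann sum for \eqref{eq:diag}. The term $E_{B_k}U$ contributes $O(1/r)$, by the Cauchy--Schwarz inequality.
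\end{proof}

\subsection*{Linking the Scales}

In this subsection $b\ne0$. Let
\[
 m_k=\lceil\log^2(k+2)\rceil,\qquad g_k=\lceil\log^3(k+2)\rceil,
\]
and write $j\prec k$ when $j+g_j\le k$. The construction has a first scale $k_0$, which is a large fixed constant. It also has a last scale $T$ and a large parameter $\gamma$. \emph{Constants do not depend on $T$ or $\gamma$.} We write $\eta_k$ for any sequence, also independent of $T$ and $\gamma$, that decays faster than every power of $k$.

We cut a hole in $a_k$. Multiply its kernel by $\vartheta_0(2^{m_k-k}y)\,\vartheta_0(2^{m_k-k}y')$, where $\vartheta_0$ is smooth, vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Call the result $\hat a_k$. It has mean zero, depends only on the sites with $2^{k-m_k}\le|y|\le C2^k$, and satisfies $\hat a_k=a_k+O(\eta_k)$. For $k\ge k_0$ and $j\prec k$, the radius $2^{k-m_k}$ of the hole exceeds $2^{j+g_j/2}$ by a large factor. Every independence statement below comes from such a separation of supports. On products with separated supports, $L$ and $\nabla_y$ obey the Leibniz rule exactly.

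Our estimates for smooth polynomials use finitely many derivatives of the kernel. They therefore hold for $\hat a_j$ with $r=2^j$ and $\epsilon=2^{Cm_j}$. Use \eqref{eq:transport}, and then \eqref{eq:BGf} and \eqref{eq:BGV} with $i=j-2m_j$. This gives
\begin{equation}\label{eq:ahat}
 L\hat a_j+v(\tau_1\hat a_j-\hat a_j)=\Div f+V,\qquad \sum_y\|f_y\|_2\le2^{-j/2+Cm_j},\qquad \|V\|_2\le2^{-2j+Cm_j},
\end{equation}
where $f$ and $V$ involve only the sites with $2^{j-m_j-1}\le|y|\le C2^j$.

Define
\[
 \gamma_{k_0}=\gamma,\qquad \beta_k=1/\gamma_k,\qquad \gamma_{k+1}=\gamma_k+\sigma^2\beta_k,\qquad h_k=(\gamma_{T+1}/\gamma_k)^{1/2}.
\]
Then $\gamma_k^2\ge c(\gamma^2+k)$, and $\gamma_k^2\sim2\sigma^2k$ for fixed $\gamma$. Working downwards from $T$, define for all $k\ge0$
\begin{equation}\label{eq:cascade}
 u_k=1+\sum_{j=\max(k,k_0)}^{T}\beta_jH_j\hat a_j,\qquad H_k=u_{k+g_k},\qquad u=u_{k_0}.
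\end{equation}
Thus $H_k$ is the sum of the products $\prod_i\beta_{j_i}\hat a_{j_i}$ over all chains $k\prec j_1\prec j_2\prec\cdots$ with $j_i\in[k_0,T]$, including the empty chain.

\begin{lemma}\label{lem:moment}
For $k_0\le k\le T+1$ we have $\E u_k^2=(1+O(\gamma^{-1/2}))\,h_k^2$.
\end{lemma}

\begin{proof}
Write $q_k=\E u_k^2$, and suppose inductively that $q_{k+1}\ge q_{k+2}\ge\cdots$. We have
\[
 q_k-q_{k+1}=\beta_k^2\,\E[H_k^2\hat a_k^2]+2\sum_{k<j\le T}\beta_k\beta_j\,\E[H_kH_j\hat a_k\hat a_j].
\]
For $j>k+2m_k$ the factor $\hat a_k$ is independent of the others, so the term vanishes. For $k\le j\le k+2m_k$ the pair $(\hat a_k,\hat a_j)$ is independent of $(H_k,H_j)$. In this range $\|H_j-u_{k+1}\|_2\le Cg_k\beta_k\sqrt{q_{k+1}}$ and $\beta_j/\beta_k=1+O(m_k\beta_k^2)$. By \eqref{eq:cov},
\[
 \frac{q_k}{q_{k+1}}=1+\beta_k^2\Big(\sigma^2+O\big(\eta_k+g_k^2\beta_k+2^{k-T}\big)\Big).
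\]
The term $2^{k-T}$ comes from the missing scales above $T$. If $k_0$ and $\gamma$ are large, the bracket is positive for all but boundedly many $k$, namely those next to $T$. For these we have $q_k=1+O(\gamma^{-2})$ directly. It is enough for the estimates above that $q_j\le2q_{k+1}$ for all $j>k$, and in this form the induction continues.

Finally, $q_{T+1}=1$ and $\gamma_{k+1}/\gamma_k=1+\sigma^2\beta_k^2$. The errors satisfy $\sum_k\beta_k^2(\eta_k+g_k^2\beta_k+2^{k-T})=O(\gamma^{-1/2})$. Multiplying over $k$ proves the lemma.
\end{proof}

The next lemma says that, when it multiplies $c_k$, the factor $H_k$ behaves like a constant.

\begin{lemma}\label{lem:local}
Let $k_0\le k\le T$. There are a flow $f$ and a local function $U$, both on $[-C2^T,C2^T]$, such that $L(H_kc_k)=\Div f+\tau_{-1}U-U$ and
\[
 [f]=H_k\,[f^{(k)}]+O_2(\eta_kh_k).
\]
Moreover, $[\nabla(H_kc_k)]=H_k\hat a_k+O_2(\eta_kh_k)$.
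\end{lemma}

\begin{proof}
For $k\prec j\le T$, the chains in $H_k$ that contain $j$ have sum $\beta_jH_{k,j}\hat a_jH_j$, where $H_{k,j}$ is the sum over chains lying between $k$ and $j$. The three factors are independent. Now $H_{k,j}$ is just $H_k$ with a smaller last scale. So Lemma~\ref{lem:moment} gives $\|H_{k,j}\|_2^2\le2\gamma_j/\gamma_k$, and hence $\|H_{k,j}\|_2\|H_j\|_2\le2h_k$.

Telescoping each product gives
\begin{equation}\label{eq:shift}
 \tau_yH_k-H_k=\sum_{j\succ k}\beta_jH_{k,j}\,(\tau_y\hat a_j-\hat a_j)\,\tau_yH_j=O_2(\eta_kh_k|y|2^{-k}),\qquad |y|\le C2^k .
\end{equation}
Together with the Leibniz rule, this shows that $H':=LH_k+v(\tau_1H_k-H_k)$ equals
\[
 \sum_{j\succ k}\beta_jH_{k,j}\Big(H_j\big(L\hat a_j+v(\tau_1\hat a_j-\hat a_j)\big)+v(\tau_1\hat a_j-\hat a_j)(\tau_1H_j-H_j)\Big).
\]
By \eqref{eq:ahat} and \eqref{eq:shift}, we can write $H'=\Div f'+V'$ with
\[
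 \sum_y\|f_y'\|_2\le\eta_kh_k2^{-k/2},\qquad \|V'\|_2\le\eta_kh_k2^{-2k},
\]
where neither $f'$ nor $V'$ involves the sites in $B_k$. Since $c_k$ is null, Lemma~\ref{lem:flow} gives $c_k=\Div f''$ with $\sum_y\|f_y''\|_2\le C2^{2k}$. Therefore
\begin{align*}
 L(H_kc_k)&=H_k\dot c_k+c_kH'+v(\tau_{-1}-1)(c_k\,\tau_1H_k)\\
 &=\Div\big(H_kf^{(k)}+c_kf'+V'f''\big)+v(\tau_{-1}-1)(c_k\,\tau_1H_k).
\end{align*}
By independence, $[c_kf'+V'f'']=O_2(\eta_kh_k)$. By \eqref{eq:shift}, $[H_kf^{(k)}]=H_k[f^{(k)}]+O_2(\eta_kh_k)$.

For the last statement, write $\nabla_y(H_kc_k)=H_k\nabla_yc_k+c_k\nabla_yH_k$. Lemma~\ref{lem:c} and \eqref{eq:shift} handle the first term. For the second, use the decomposition into chains and the bound $\sum_y\|\nabla_y\hat a_j\|_2\le2^{-j/2+Cm_j}$.
\end{proof}

We now add up the flows of all scales. The recursion for $\gamma_k$ was chosen to make the large terms cancel.

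\begin{lemma}\label{lem:sum}
For every $l>T$,
\[
 \sum_{j<l}\Psi_j+\sum_{k=k_0}^T\beta_kH_k[f^{(k)}]=\gamma u-\gamma_{T+1}+O_2\big(\sqrt{\gamma_{T+1}+l-T}\,\big).
\]
\end{lemma}

\begin{proof}
Put $Z_k^0=\sigma^2+\zeta_k+a_k\sum_{j<k,\,j\not\prec k}\Psi_j$. The sum has at most $g_k$ terms, so $Z_k^0=O(g_k)$. By Lemma~\ref{lem:c},
\[
 [f^{(k)}]=\hat a_k\sum_{j\prec k}\Psi_j-\sigma^2+Z_k^0+O(\eta_k).
\]
Since $\hat a_k$ is independent of $\Psi_j$ for $j\prec k$, taking means gives $\E Z_k^0=O(\eta_k)$.

Let $W_k^-$ and $W_k^+$ be the centred intervals of radii $2^{k-2g_k}$ and $2^{k+g_k/2}$, and set
\[
 Z_k=E_{W_k^-}Z_k^0-E_{W_k^+}Z_k^0 .
\]
The regularity of $\zeta_k$ and \eqref{eq:Psi} give $Z_k^0-E_{W_k^-}Z_k^0=O_2(\eta_k)$. By exchangeability, $E_{W_k^+}Z_k^0$ is unchanged if $Z_k^0$ is replaced by an average of order $2^{g_k/2}$ independent translates of itself. So it too is $O_2(\eta_k)$, and $Z_k^0=Z_k+O_2(\eta_k)$.

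We have $\sum_k\eta_kh_k\le C\sqrt{\gamma_{T+1}}$. Exchanging the sums over $j$ and $k$, and using \eqref{eq:cascade}, the left side of the lemma becomes
\begin{equation}\label{eq:three}
 \sum_{j<l}H_j\Psi_j-\sigma^2\sum_{k=k_0}^T\beta_kH_k+\sum_{k=k_0}^T\beta_kH_kZ_k+O_2(\sqrt{\gamma_{T+1}}).
\end{equation}

Consider the third sum. The function $H_k$ does not involve the sites in $W_k^+$, and $E_{W_k^+}Z_k=0$. If $W_k^+\subseteq W_{k'}^-$, then $E_{W_k^+}$ fixes $H_{k'}Z_{k'}$, so $H_kZ_k$ and $H_{k'}Z_{k'}$ are orthogonal. Each term is therefore orthogonal to all but $Cg_k$ of the others. The squared $L^2$ norm of the sum is at most
\[
 C\sum_kg_k^3\beta_k^2h_k^2=C\gamma_{T+1}\sum_kg_k^3\gamma_k^{-3}\le C\gamma_{T+1}.
\]

In the first sum of \eqref{eq:three}, $H_j$ and $\Psi_j$ are independent. The terms with $j<k_0$ contribute $O_2(\sqrt{\gamma_{T+1}})$. The terms with $j>T$ have $H_j=1$ and contribute $O_2(\sqrt{l-T})$, by \eqref{eq:cov} and \eqref{eq:Psi}. In the remaining terms we may replace $\Psi_j$ by $\hat a_j$. Summation by parts then gives
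\[
 \sum_{k=k_0}^TH_k\hat a_k=\sum_{k=k_0}^T\gamma_k(u_k-u_{k+1})=\gamma u-\gamma_{T+1}+\sigma^2\sum_{k=k_0}^T\beta_ku_{k+1}.
\]
The last sum nearly cancels the second sum of \eqref{eq:three}, because
\[
 \sum_k\beta_k\|u_{k+1}-H_k\|_2\le C\sum_kg_k\beta_k^2h_k=C\sqrt{\gamma_{T+1}}\sum_kg_k\gamma_k^{-5/2}\le C\sqrt{\gamma_{T+1}}.\qedhere
\]
\end{proof}

\subsection*{Returning to the Ring}

Let $W$ be an interval of at most $2d/3$ stations. By the local central limit theorem, and since $J=\rho d+O(\sqrt d)$, the marginals of $\pi_J$ and $\pi_{J-1}$ on $W$ have bounded densities with respect to the product law. If $|W|=o(d)$, these densities differ from $1$ by at most
\begin{equation}\label{eq:density}
 o(1)+C\,\big|S_W-\rho|W|\big|/\sqrt d .
\end{equation}
The same theorem gives $\theta\to1$. By \eqref{eq:lip} and Doob's inequality on each half of the ring, $\var_JF_s\le Cd^3$.

Choose $l$ so that $2^l$ is of order $d$, but so small a multiple of $d$ that all our local functions of scale up to $2^l$ involve at most $d/2$ consecutive stations. Their norm bounds then also hold under $\pi_J$ and $\pi_{J-1}$. On the ring, $\sum_x\tau_x\Div f=\sum_x\nabla_x^*\tau_x[f]$, and adding a constant to $[f]$ does not change the right side. In particular,
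\begin{equation}\label{eq:source}
 \sum_x\phi_x=\sum_x\nabla_x^*\tau_x\sum_{j<l}\Psi_j+\sum_x\tau_x\phi^{(l)} .
\end{equation}

Suppose that $\Phi$ is rotation invariant, that $\var_J\Phi\le Cd^3$, and that
\begin{equation}\label{eq:approx}
 L_s\Phi+\sum_x\phi_x=\sum_x\nabla_x^*\tau_xR+\sum_x\tau_x\phi^{(l)} .
\end{equation}
Let $G=F_s-\Phi$. The left side differs from $-L_sG$ by a constant. Write $\|\cdot\|$ for the norm of $L^2(\pi_{J-1})$. Taking the covariance with $G$ and using \eqref{eq:dirichlet} gives
\[
 \tfrac s2\|\nabla_0G\|^2=\E_{J-1}[R\,\nabla_0G]+\theta^{-1}\cov_J(G,\phi^{(l)})\le\|R\|\,\|\nabla_0G\|+C ,
\]
since $\phi^{(l)}=O(d^{-3/2})$. By Lemma~\ref{lem:ring}, it follows that
\begin{equation}\label{eq:stab}
 \Big|\sqrt{\nu_s}-\sqrt s\,\|1+\nabla_0\Phi\|\Big|\le C\big(1+\|R\|/\sqrt s\big).
\end{equation}

\emph{Proof of part (b).} Here $b=0$, so $a_j=0$ and $\sum_j\Psi_j=O(1)$ by \eqref{eq:Psi}. By \eqref{eq:source}, we may take $\Phi=0$ in \eqref{eq:approx} and \eqref{eq:stab}. Thus $\nu_s$ is bounded. Also $\nu_s\ge s$, by Lemma~\ref{lem:ring} and Jensen's inequality.

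\medskip
\emph{Proof of part (a).} First fix a large $s$. Take $\gamma=(s-1)/2$ and $T=l-\lceil C_1\sqrt l\,\rceil$, where $C_1$ is chosen below. Define
\[
 \Phi=\sum_x\tau_x\sum_{k=k_0}^T\beta_kH_kc_k .
\]
Its standard deviation is at most $Cd\,2^{T/2}\sqrt{\gamma_{T+1}}=o(d^{3/2})$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:grad}
 1+\nabla_0\Phi=u+O_2\big(\sqrt{\gamma_{T+1}}/\gamma\big).
\end{equation}
By \eqref{eq:Ls}, $L_s\Phi=L\Phi-\gamma\sum_x\nabla_x^*\tau_x\nabla_0\Phi$. In view of \eqref{eq:grad}, the second term cancels the term $\gamma u$ in Lemma~\ref{lem:sum}. So \eqref{eq:source} and Lemmas~\ref{lem:local} and~\ref{lem:sum} give \eqref{eq:approx}, with
\[
 \|R\|^2\le C(\gamma_{T+1}+l-T)\le C\sqrt{\log d}
\]
for large $d$. The constant does not depend on $s$.

It remains to transfer Lemma~\ref{lem:moment} to $\pi_{J-1}$. The triangle inequality in \eqref{eq:cascade} gives $\|u\|_4\le\exp(C\sum_k\beta_k)\le\exp(C_2\sqrt l)$, with $C_2$ independent of $s$ and $C_1$. The function $u$ depends on an interval $W$ of length $C2^T$, so
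\[
 \E\big[u^2\,\big|S_W-\rho|W|\big|\big]/\sqrt d\le C\exp(2C_2\sqrt l)\,2^{(T-l)/2}.
\]
This tends to zero if $C_1$ is large. By \eqref{eq:density}, $\|u\|^2\sim\E u^2$.

We have $2\gamma_{T+1}\sim2\sigma\sqrt{2\log_2d}=\cB\sqrt{\log d}$. Combining Lemma~\ref{lem:moment}, \eqref{eq:stab} and \eqref{eq:grad}, we find constants $s_0$ and $C$ such that
\begin{equation}\label{eq:larges}
 \limsup_{d\to\infty}\Big|\frac{\nu_s}{\sqrt{\log d}}-\cB\Big|\le\frac C{\sqrt s}\qquad\text{for all }s\ge s_0 .
\end{equation}

Now let $s\ge1$ be arbitrary and take $s'\ge\max(s,s_0)$. Lemma~\ref{lem:ring} gives $(s/s')\,\nu_{s'}\le\nu_s\le\nu_{s'}$. Applying \eqref{eq:larges} at $s'$ and letting $s'\to\infty$ gives the upper bound. A fixed large $s'$ gives a positive lower bound. For $s\ge s_0$, \eqref{eq:larges} itself gives $c(p)\ge1-C\sqrt{2p-1}$, and enlarging $C$ covers $s<s_0$. Theorem~\ref{thm:main} follows. \qed

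\section{Examples}\label{sec:ex}

\begin{example}\label{ex:1}
{\bf A server with two speeds.} Let $\mu(1)=1$ and $\mu(k)=1+\beta$ for $k\ge2$, so that the server works faster when someone is waiting. Put $x=z/(1+\beta)\in(0,1)$. Then $P_z$ is the law of the sum of a geometric variable with mean $x/(1-x)$ and an independent Bernoulli variable with mean $\beta x/(1+\beta x)$. Hence
\[
 \kappa_3-\kappa_2=2x^2\Big(\frac1{(1-x)^3}-\frac{\beta^2}{(1+\beta x)^3}\Big).
\]
The bracket has positive derivative, and for $\beta>1$ it has exactly one zero. At that zero, $\kappa_4-\kappa_2=x\,\frac{d}{dx}(\kappa_3-\kappa_2)>0$. So whenever the speed more than doubles there is exactly one inflection density, and Theorem~\ref{thm:main}(a) applies at it.
\end{example}

\begin{example}
{\bf One customer per station.} In Example~\ref{ex:1} take $\beta=8$. The zero is at $x=1/4$, where $\rho=1$, $\kappa_2=\kappa_3=2/3$ and $\kappa_4=14/9$. Consider then an ordinary cyclic queue with $d$ stations and $d$ customers, in which a lone customer is served at rate $1$ and a longer queue at rate $9$. For some $c>0$ and all large $d$,
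\[
 c\,\frac{\sqrt{\log d}}d\ \le\ \RRR\ \le\ (\cB+o(1))\frac{\sqrt{\log d}}d,\qquad \cB=\Big(\frac8{3\sqrt3\,\pi}\Big)^{1/2}\approx0.700 .
\]
\end{example}

\begin{example}
{\bf Infinite-server stations.} If $\mu(k)=k$, then $P_z$ is Poisson and all its cumulants are equal. Part (b) applies at every density. Here the customers perform independent random walks, and a direct calculation gives $d\,\RRR=1/(2p-1)$, in agreement with the theorem.
\end{example}

\end{document}
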